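\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact complexity of the preordering problem and its relation to the Ruzsa--Szemer\'edi problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal clusterings and optimal linear orders of $n$ elements can be computed in time $2^{O(n)}$.
We show that optimal preorders are far more expensive.
Under the exponential time hypothesis (ETH), the preordering problem cannot be solved in time $2^{o(n^2/\log n)}$, not even its special case of finding a maximum transitive subgraph of an unweighted digraph.
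Thus, exhaustive search is optimal up to a logarithmic factor in the exponent.
Unconditionally, every extended formulation of the preorder polytope has size $2^{\Omega(n^2/\log^2 n)}$.
For values in $\{-1,1\}$, i.e., for transitivity editing, exhaustive search can be beaten, by an amount that is governed by the Ruzsa--Szemer\'edi problem.
Let $n^2/\rho(n)$ be the largest number of triangles in a tripartite graph with parts of size $n$ in which every edge lies in exactly one triangle, and let $\bar\rho(n)=\max_{k\le n}\rho(k)$.
We solve transitivity editing in time $2^{O(n^2/\rho(n)^{1/10})}=2^{o(n^2)}$, and we show that ETH excludes time $2^{O(n^2/(\bar\rho(n)\log n)^{C})}$ for some constant $C$.
In particular, it excludes time $2^{O(n^{2-\eps})}$ for every $\eps>0$.
\end{abstract}

\tableofcontents

\section{Introduction}

We ask how much it costs to cluster and order a set of $n$ elements jointly and optimally.
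An optimal clustering can be found in time $2^{O(n)}$ by dynamic programming over subsets.
So can an optimal linear order, and so can an optimal clustering with a linear order on the clusters.
For the accounts of a social network, \citet{irmai2025} propose to look instead for a clustering with a \emph{partial} order on the clusters.
This is the same as a preorder, i.e., a reflexive and transitive relation.

\begin{definition}[\citealp{wakabayashi1998}]
An instance of the \emph{preordering problem} is a set $V$ of $n$ nodes with an integer value $c_{ij}$ for each ordered pair of distinct nodes.
The task is to find a preorder $P\subseteq V^2$ of maximum value $c(P)=\sum_{ij\in P,\,i\ne j}c_{ij}$.
\end{definition}

Two special cases are specified by a digraph $(V,E)$ alone.
\emph{Transitivity editing} asks for the fewest insertions and deletions of arcs that make $E$ transitive.
Here, $c=1$ on $E$ and $c=-1$ elsewhere.
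The \emph{maximum transitive subgraph problem} allows only deletions.
Here, $c=1$ on $E$ and $c=-n^2$ elsewhere.

There are $2^{n^2/4+o(n^2)}$ preorders on $n$ nodes \citep{kleitman1970}, so exhaustive search takes time $2^{\Theta(n^2)}$.
The exact methods used in practice rest on linear inequalities for the preorder polytope.
This raises two questions.
Is there an algorithm with a running time close to that for clustering?
And is there a linear program of comparable size that describes the polytope?

In this article, we answer both questions in the negative, the first under ETH, and we determine the exponent to be $n^{2-o(1)}$ in both cases (Theorems~\ref{thm:general} and~\ref{thm:xc}).
For bounded values, we nevertheless give an algorithm that runs in time $2^{o(n^2)}$ (Theorem~\ref{thm:algorithm}).
Its saving in the exponent is a power of the Ruzsa--Szemer\'edi function $\rho$, whose order of growth is a long-standing open problem.
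This dependence is inherent in the problem: dense Ruzsa--Szemer\'edi graphs can be turned into hard instances of transitivity editing (Theorem~\ref{thm:editing}).
Table~\ref{tab:results} summarizes the bounds.

\begin{table}[h]
\centering\small
\caption{Bounds on the logarithm of the running time or size.
Lower bounds on running times assume ETH.
The entries $O(n^2)$ are trivial, and the other four are proved here.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
 & Lower bound & Upper bound\\
\midrule
Time: preordering, maximum transitive subgraph & $\Omega(n^2/\log n)$ & $O(n^2)$\\
Time: bounded values, transitivity editing & $n^2/(\bar\rho(n)\log n)^{O(1)}$ & $O(n^2/\rho(n)^{1/10})$\\
Size: extended formulations of the preorder polytope & $\Omega(n^2/\log^2 n)$ & $O(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

NP-hardness is due to \citet{wakabayashi1998} for preordering, to \citet{yannakakis1978} for the maximum transitive subgraph problem, and to \citet{weller2012} for transitivity editing.
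Parameterized algorithms for transitivity editing are given by \citet{bocker2009} and \citet{weller2012}.
The latter takes time $O(2.57^k+n^3)$ for $k$ edits, where $k$ can be of order $n^2$.
\citet{chakraborty2017} find a maximum transitive subgraph in time $O(4^{k^2}n^2)$ for treewidth $k$.
\citet{irmai2025} give a $4$-approximation, heuristics and cutting planes for preordering, and \citet{stein2026} give conditions for partial optimality.
For none of the three problems are we aware of an earlier algorithm with running time $2^{o(n^2)}$, or of a lower bound beyond $2^{\Omega(n)}$.

Our algorithm develops two observations of \citet{irmai2025}: the complement of a preorder is a union of dicuts, and the positive arcs of a dicut can be chosen all at once.
Describing a solution by a few greedily chosen sets is the idea behind the container method \citep{kleitman1982,balogh2015,saxton2015}, which \citet{balogh2014} combine with the triangle removal lemma to count maximal triangle-free graphs.
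Running times that depend on the removal lemma or on Ruzsa--Szemer\'edi graphs are known for polynomial-time problems, e.g., Boolean matrix multiplication \citep{bansal2012} and dynamic matching \citep{behnezhad2024}.

Few graph problems are known to require time $2^{n^{1+\Omega(1)}}$ under ETH.
\citet{kowalik2018rainbow} exclude time $2^{o(n^{3/2})}$ for rainbow coloring, and \citet{kowalik2018list} exclude time $2^{o(n^2)}$ for list edge coloring.
Like the latter, we represent variables by edges.
In their reduction, the lists specify which edges interact.
We have no lists, so all interactions have to be encoded in one unweighted digraph.
Merging nodes under the protection of a coloring appears in \citet{cygan2017}, and embedding a sparse instance into a fixed network at a logarithmic loss appears in \citet{marx2010}.

The partial order polytope is studied by \citet{muller1996} and by \citet{fiorini2003}, who characterizes the polytopes that occur as its faces.
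What is new about the faces constructed here is that they need so few nodes.
The polytopes of linear orders, weak orders and interval orders have extension complexity $2^{\Theta(n)}$ \citep[see][]{davisstober2018}.
As the first is a face of the partial order polytope, this gives a lower bound of $2^{\Omega(n)}$ for the latter.
Our stronger bound uses the theorem of \citet{goos2018} on stable set polytopes.

\section{Preordering problem}

We follow the notation of \citet{irmai2025}.
The set of ordered pairs of distinct nodes, called \emph{arcs}, is $V_2$.
The \emph{dicut} of $S\subseteq V$ is $\delta(S)=\{ij\in V_2\mid i\in S,\ j\notin S\}$.
We write $E^+=\{ij\in V_2\mid c_{ij}>0\}$.
Logarithms are to base $2$.

The \emph{preorder polytope} is the convex hull of all $x\in\{0,1\}^{V_2}$ such that $x_{ij}+x_{jk}-x_{ik}\le1$ for all distinct $i,j,k$.
For the \emph{partial order polytope}, one also requires $x_{ij}+x_{ji}\le1$.
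The \emph{extension complexity} of a polytope is the least number of facets of a polytope that projects onto it.
It does not increase when passing to a face or a projection.

\begin{definition}
For a finite set $H$, a set $\Gamma\subseteq H^3$ is a \emph{Ruzsa--Szemer\'edi system (RS system)} if any three of its elements of the form $(\alpha',\beta,\gamma)$, $(\alpha,\beta',\gamma)$, $(\alpha,\beta,\gamma')$ are all equal.
Let $r(n)$ be the maximum size of an RS system with $|H|=n$, and let
\[
\rho(n)=\frac{n^2}{r(n)},\qquad \bar\rho(n)=\max_{k\le n}\rho(k).
\]
\end{definition}

The three elements in the definition are not required to be distinct.
Hence, any two coordinates of a triple in $\Gamma$ determine the third.
Equivalently, an RS system is the set of triangles of a tripartite graph in which every edge lies in exactly one triangle.
The property is preserved by taking subsets and by applying a permutation of $H$ in one coordinate.
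Clearly, $1\le\rho(n)\le n$.

We use three results from the literature.
For a graph $K$, let $\vc(K)$ be its vertex cover number and $\STAB(K)$ the convex hull of the characteristic vectors of its stable sets.

\begin{theorem}[\citealp{ruzsa1978,behrend1946,fox2011}]\label{thm:rs}
The function $\rho$ tends to infinity.
More precisely, $2^{\Omega(\log^* n)}\le\rho(n)\le 2^{O(\sqrt{\log n})}$.
\end{theorem}

\begin{theorem}[\citealp{ipz2001,johnson1999}]\label{thm:eth}
Under ETH, no algorithm computes $\vc(K)$ in time $2^{o(N)}$ for graphs $K$ with $N$ vertices and maximum degree $3$.
\end{theorem}

\begin{theorem}[\citealp{goos2018}, Theorem~1]\label{thm:gjw}
There are graphs $K$ with $N$ vertices and bounded degree such that $\STAB(K)$ has extension complexity $2^{\Omega(N/\log N)}$.
\end{theorem}

\section{Algorithm}

In this section, the values are integers with $|c_{ij}|\le W$ for some $W\ge1$.
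We show that, for constant $W$, the positive arcs omitted by an optimal preorder can be described by $o(n)$ dicuts and $o(n^2)$ further arcs.
The algorithm enumerates all such descriptions.

\subsection{Packing triangles}

The first lemma is a standard application of the deletion method.

\begin{lemma}\label{lem:packing}
If a tripartite graph with parts of size at most $n$ has at most $T$ triangles, then it has at most $2\,(T\,r(n)^2)^{1/3}$ pairwise edge-disjoint triangles.
\end{lemma}

\begin{proof}
Let $\Pi$ be a set of $\nu\ge1$ edge-disjoint triangles.
Call a triangle outside $\Pi$ \emph{spurious} if each of its edges lies in a member of $\Pi$.
These three members are distinct because two edges determine a triangle.
Keep each member of $\Pi$ independently with probability $q=\sqrt{\nu/(2T)}$.
For each spurious triangle whose three members are all kept, discard one of them.
What remains is an RS system of expected size at least $q\nu-q^3T=q\nu/2$.
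Hence, $r(n)^2\ge\nu^3/(8T)$.
\end{proof}

\subsection{Inserting many arcs at once}

Fix a preorder $P$.
For an arc $uv\notin P$, define
\[
A_{uv}=\{w\in V\mid wu\in P,\ wv\notin P\},\qquad
B_{uv}=\{w\in V\mid vw\in P,\ uw\notin P\}.
\]
Note that $u\in A_{uv}\setminus B_{uv}$ and $v\in B_{uv}\setminus A_{uv}$.
The other elements of these sets are the nodes at which transitivity fails if $uv$ alone is inserted.
We call $|A_{uv}|+|B_{uv}|$ the \emph{width} of $uv$.

The next lemma is the core of the algorithm.
If many omitted arcs have small width, then their obstructions either contain a large RS system or can be removed by changing few arcs.

\begin{lemma}\label{lem:exchange}
Let $P$ be an optimal preorder and $t>2$.
At most $64\,W^{3/2}\,t^4\,r(n)$ arcs in $E^+\setminus P$ have width at most $t$.
\end{lemma}

\begin{proof}
Let $F$ be the set of these arcs.

\emph{Choosing a dicut.}
Put each node independently into $L$, $R$ or $M$ with probability $1/t$, $1/t$ and $1-2/t$, respectively.
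Let $F'$ consist of those $uv\in F$ for which $u\in L$, $v\in R$ and all other nodes of $A_{uv}\cup B_{uv}$ lie in $M$.
Each arc of $F$ belongs to $F'$ with probability at least $t^{-2}(1-2/t)^{t-2}\ge t^{-2}e^{-2}$.
Thus, we can fix $L,R,M$ such that $|F|\le 8t^2|F'|$.

\emph{Packing the obstructions.}
Define tripartite graphs $G_1$ and $G_2$ with parts $L,R,M$.
In both, $u\in L$ and $v\in R$ are adjacent if $uv\in F'$.
In $G_1$, a node $w\in M$ is adjacent to $u\in L$ if $wu\in P$, and to $v\in R$ if $wv\notin P$.
In $G_2$, it is adjacent to $v\in R$ if $vw\in P$, and to $u\in L$ if $uw\notin P$.
The triangles of $G_1$ are the triples $(u,v,w)$ with $uv\in F'$ and $w\in A_{uv}\setminus\{u\}$.
Those of $G_2$ are the triples with $uv\in F'$ and $w\in B_{uv}\setminus\{v\}$.
So each graph has at most $t|F'|$ triangles.
Let $\Pi_i$ be a maximal set of edge-disjoint triangles in $G_i$.
By Lemma~\ref{lem:packing},
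\begin{equation}\label{eq:nu}
\nu:=|\Pi_1|+|\Pi_2|\le 4\,\bigl(t\,|F'|\,r(n)^2\bigr)^{1/3}.
\end{equation}
Let $F''$ be the set of those at most $\nu$ arcs of $F'$ that lie in a triangle of $\Pi_1$ or $\Pi_2$.

\emph{Removing arcs.}
Obtain $Q$ from $P$ by removing, for every $uv\in F''$, the two sets
\[
(A_{uv}\setminus\{u\})\times\{u\}
\qquad\text{and}\qquad
\{v\}\times(B_{uv}\setminus\{v\}).
\]
Removing just one set of the first kind from $P$ leaves a preorder.
Indeed, let $w\in A_{uv}\setminus\{u\}$ and $wz,zu\in P$ with $z\ne u$.
Then $zv\notin P$ because $wv\notin P$.
So $z\in A_{uv}\setminus\{u\}$, and $zu$ is removed as well.
The same holds for the second kind, by symmetry.
Thus, $Q$ is an intersection of preorders and hence a preorder.
At most $(t-2)\nu$ arcs are removed, and each of them has an end in $M$.

\emph{Inserting arcs.}
Let
\[
P'=Q\cup\{ww'\mid wu\in Q\text{ and }vw'\in Q\text{ for some }uv\in F'\}.
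\]
This relation contains $F'$ and is closed under composition with $Q$ on either side.
To see that it is transitive, let $uv,u'v'\in F'$ and $wu,vw',w'u',v'w''\in Q$.
Then $vu'\in P$.
As $u'\in L$, we have $u'\notin B_{uv}$ and therefore $uu'\in P$.
This pair has no end in $M$, so $uu'\in Q$.
It follows that $wu'\in Q$ and $ww''\in P'$.

We claim that $P'\setminus P$ contains at most $\nu$ arcs outside $F'$.
Let $ww'$ be such an arc, with $wu,vw'\in Q$ and $uv\in F'$.
As $ww'\notin P$, we have $w\in A_{uv}$ and $w'\in B_{uv}$.
Moreover, $w\ne u$ or $w'\ne v$.

Suppose $w\ne u$.
Then $(u,v,w)$ is a triangle of $G_1$ and shares an edge with some $(u_1,v_1,w_1)\in\Pi_1$.
If the shared edge were $\{u,v\}$ or $\{u,w\}$, the arc $wu$ would have been removed.
Hence, $v_1=v$ and $w_1=w$.
From $wu_1\in P$ and $ww'\notin P$, we get $u_1w'\notin P$ and thus $w'\in B_{u_1v}$.
As $u_1v\in F''$ and $vw'$ has not been removed, $w'=v$.
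So $ww'$ is the arc $w_1v_1$ of a triangle in $\Pi_1$.
Symmetrically, if $w'\ne v$, then $ww'$ is the arc $u_1w_1$ of a triangle $(u_1,v_1,w_1)\in\Pi_2$.
This proves the claim.

\emph{Comparing values.}
Every arc of $F'$ has value at least $1$, and $P'$ differs from $P$ in at most $t\nu$ other arcs.
By optimality of $P$, we have $|F'|\le Wt\nu$.
With \eqref{eq:nu}, this gives $|F'|\le 8\,W^{3/2}t^2r(n)$, and the lemma follows.
\end{proof}

\subsection{Exact solution via dicuts}

Let
\begin{equation}\label{eq:eps}
\eps=\min\Bigl\{\tfrac18,\ \bigl(W^{3/2}/\rho(n)\bigr)^{1/9}\Bigr\}
\qquad\text{and}\qquad k=\lfloor\eps n\rfloor.
\end{equation}

\begin{lemma}\label{lem:structure}
For every optimal preorder $P$, there exist $S_1,\dots,S_k\subseteq V$ and $F\subseteq V_2$ with $|F|\le8\eps n^2$ such that
\begin{equation}\label{eq:description}
E^+\cap P=E^+\setminus\bigl(F\cup\delta(S_1)\cup\dots\cup\delta(S_k)\bigr).
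\end{equation}
\end{lemma}

\begin{proof}
If $\eps=1/8$, take $F=E^+\setminus P$ and all $S_i$ empty.
So assume $\eps^9=W^{3/2}/\rho(n)$.

Consider the $2n$ sets $\{z\mid wz\in P\}$ and $\{z\mid zw\notin P\}$ for $w\in V$.
By transitivity, their dicuts are disjoint from $P$.
An arc $uv\notin P$ lies in the dicut of the first set iff $w\in A_{uv}$, and in that of the second iff $w\in B_{uv}$.
Thus, its width is the number of these dicuts that contain it.

Start with $F=E^+\setminus P$.
While one of the $2n$ dicuts contains at least $n/\eps$ arcs of $F$, select its set and delete these arcs from $F$.
At most $k$ sets are selected, and we add empty sets to have exactly $k$.
Then \eqref{eq:description} holds, and the widths of the arcs left in $F$ sum to at most $2n^2/\eps$.

Let $t=1/(2\eps^2)$.
At most $4\eps n^2$ arcs of $F$ have width greater than $t$.
By Lemma~\ref{lem:exchange}, the number of the others is at most $64\,W^{3/2}t^4n^2/\rho(n)=4\eps n^2$.
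\end{proof}

\begin{theorem}\label{thm:algorithm}
The preordering problem with integer values in $[-W,W]$ can be solved deterministically in polynomial space and time
\[
2^{O\left(W^{3/20}\,n^2/\rho(n)^{1/10}\right)}.
\]
In particular, transitivity editing can be solved in time $2^{O(n^2/\rho(n)^{1/10})}=2^{o(n^2)}$.
\end{theorem}

\begin{proof}
First, compute $r(n)$.
For $j=1,2,\dots$, search for a tripartite graph with parts of size $n$ and $3j$ edges, each in exactly one triangle.
The search fails for the first time at $j=r(n)+1$.
The number of graphs inspected is $2^{O(r(n)\log(2\rho(n)))}$, which is within the bound.

Next, enumerate all $S_1,\dots,S_k\subseteq V$ and all $F\subseteq V_2$ with $|F|\le8\eps n^2$, for $\eps$ and $k$ as in \eqref{eq:eps}.
For each choice, compute the reflexive and transitive closure of the right-hand side of \eqref{eq:description}.
Output the best of these preorders.

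Let $P$ be optimal.
By Lemma~\ref{lem:structure}, the closure of $E^+\cap P$ is among the candidates.
It is contained in $P$ and contains all positive arcs of $P$, so it is optimal as well.
The number of candidates is at most $2^{\eps n^2}(e/(8\eps))^{8\eps n^2}=2^{O(\eps^{9/10}n^2)}$, as required.
The last statement follows from Theorem~\ref{thm:rs}.
\end{proof}

\section{Lower bounds}

Throughout this section, $K$ is a graph with $N$ vertices and maximum degree at most $d$, and constants may depend on $d$.
We assume that $K$ has no isolated vertices, and we orient its edges arbitrarily.

We first represent the vertex cover problem on $K$ by a large sparse digraph, in which the vertices of $K$ are arcs and the edges of $K$ are chains of violations of transitivity.
We then identify nodes until only $N^{1/2+o(1)}$ remain.
The difficulty is to do this without creating new violations.
The construction has a \emph{deletion mode}, for the maximum transitive subgraph problem, and an \emph{editing mode}, for transitivity editing.

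\subsection{Routes and covers}

We need two auxiliary lemmas.
Both follow from known techniques and are proved in the appendix.
Let $\Sigma$ be a set of permutations of a set $H$.
A \emph{route} of length $\ell$ is a sequence $(\alpha_0,\beta_0),\dots,(\alpha_\ell,\beta_\ell)$ in $H^2$ such that, for every $i\ge1$, there are $\sigma,\sigma'\in\Sigma$ with $\alpha_i=\sigma(\alpha_{i-1})$ and $\beta_i=\sigma'(\beta_{i-1})$.

\begin{lemma}\label{lem:routing}
In either mode, one can compute in polynomial time a set $H$ whose size $m=O(\sqrt{N\log N})$ is a cube, a set $\Sigma$ of three permutations of $H$ including the identity, a map $\tau\colon V(K)\to H^2$, and a route of length at least $7$ for each edge $uv$ of $K$, with the following properties.
\begin{enumerate}
\item The route of $uv$ starts at $\tau(u)$.
In editing mode, it ends at $\tau(v)$.
In deletion mode, it ends at $\tau(v)$ with its two coordinates exchanged.
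\item Every element of $H^2$ occurs $O(1)$ times in all routes together.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cover}
For a set $H$ of size $k^3$ with $k\ge2$, one can compute in time $2^{O(k^2)}$ a map $\gamma\colon H^2\to H$ and $J=O((\rho(k)\log k)^3)$ RS systems $\Gamma_1,\dots,\Gamma_J\subseteq H^3$ such that every triple $(\alpha,\beta,\gamma(\alpha,\beta))$ lies in one of them.
\end{lemma}

Lemma~\ref{lem:cover} is used only in editing mode.
In deletion mode, we set $J=1$.

\subsection{Strips of triangles}

We define a digraph with arc set $D_0$.
For each vertex $u$ of $K$, it has two nodes $a^u,b^u$ and the arc $a^ub^u$.
For each edge $uv$ of $K$, with route $(\alpha_i,\beta_i)_{i=0}^\ell$, it has a \emph{strip}.
To build the strip, write $a_0=a^u$ and $b_0=b^u$, and introduce new nodes $y_*$ and $a_i,b_i,y_i,z_i$ for $1\le i\le\ell$.
The strip is the following sequence of arcs:
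\[
a_0b_0,\qquad
\bigl(\,b_{i-1}y_i,\ \ a_ib_{i-1},\ \ z_ia_i,\ \ a_ib_i\,\bigr)_{i=1}^{\ell},\qquad
b_\ell y_*,\ \ y_*a^v,\ \ a^vb^v.
\]
Any two consecutive arcs form a directed path of length two.
These paths are listed in Table~\ref{tab:triangles}.
The \emph{chord} of such a path is the arc from its first node to its last.
Let $Z_0$ be the set of all chords, and let $G_0$ be the undirected graph underlying $D_0\cup Z_0$.

The graph $G_0$ has bounded degree and is tripartite.
Part~1 consists of the nodes $a$, part~2 of the nodes $b$, and part~3 of the nodes $y$ and $z$.
The neighborhoods of $y_i$, $z_i$ and $y_*$ are $\{a_{i-1},a_i,b_{i-1}\}$, $\{a_i,b_{i-1},b_i\}$ and $\{a_\ell,b_\ell,a^v,b^v\}$, and $a_\ell$ is not adjacent to $b^v$.
Hence, the triangles of $G_0$ are precisely the listed paths with their chords.
Every edge lies in a triangle, and every chord lies in exactly one.

Let $K'$ be the graph with vertex set $D_0$ in which two arcs are adjacent if they lie in a common triangle.
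It arises from $K$ by replacing each edge with a path of odd length $4\ell+3$.
Subdividing an edge twice increases the vertex cover number by exactly one \citep{poljak1974}.
Thus,
\begin{equation}\label{eq:vc}
\vc(K')=\vc(K)+\tfrac12\bigl(|D_0|-N\bigr).
\end{equation}

In $D_0$, the nodes $z_i$ are sources and the nodes $y_i$ are sinks.
The longest possible directed walks have the form $z_\ell,a_\ell,b_\ell,y_*,a^v,b^v,y_1$, with $y_1$ in another strip.
They have length $6$.
Every cycle of the undirected graph underlying $D_0$ traverses a whole strip and thus has length at least $2\ell\ge14$.
Therefore, $D_0$ contains at most one directed walk from any node to any other.

\begin{table}
\centering\small
\caption{The triangles of a strip and the positions of their nodes in parts 1, 2 and 3.
Here, $\gamma_i=\gamma(\alpha_i,\beta_i)$.}
\label{tab:triangles}
\medskip
\begin{tabular}{llll}
\toprule
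Path & Chord joins parts & Deletion mode & Editing mode\\
\midrule
$a_{i-1}\to b_{i-1}\to y_i$ & 1, 3 & $(\alpha_{i-1},\beta_{i-1},\alpha_{i-1})$ & $(\alpha_{i-1},\beta_{i-1},\gamma_{i-1})$\\
$a_i\to b_{i-1}\to y_i$ & 1, 3 & $(\alpha_i,\beta_{i-1},\alpha_{i-1})$ & $(\alpha_i,\beta_{i-1},\gamma_{i-1})$\\
$z_i\to a_i\to b_{i-1}$ & 2, 3 & $(\alpha_i,\beta_{i-1},\beta_i)$ & $(\alpha_i,\beta_{i-1},\gamma_i)$\\
$z_i\to a_i\to b_i$ & 2, 3 & $(\alpha_i,\beta_i,\beta_i)$ & $(\alpha_i,\beta_i,\gamma_i)$\\
$a_\ell\to b_\ell\to y_*$ & 1, 3 & $(\alpha_\ell,\beta_\ell,\alpha_\ell)$ & $(\alpha_\ell,\beta_\ell,\gamma_\ell)$\\
$b_\ell\to y_*\to a^v$ & 1, 2 & $(\beta_\ell,\beta_\ell,\alpha_\ell)$ & $(\alpha_\ell,\beta_\ell,\gamma_\ell)$\\
$y_*\to a^v\to b^v$ & 2, 3 & $(\beta_\ell,\alpha_\ell,\alpha_\ell)$ & $(\alpha_\ell,\beta_\ell,\gamma_\ell)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Folding}

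We assign to every node $w$ a \emph{position} $p(w)\in H$.
Let $(p(a^u),p(b^u))=\tau(u)$, and let $p(a_i)=\alpha_i$ and $p(b_i)=\beta_i$ in each strip.
The nodes $y_i,z_i,y_*$ get the positions $\alpha_{i-1},\beta_i,\alpha_\ell$ in deletion mode, and $\gamma_{i-1},\gamma_i,\gamma_\ell$ in editing mode.
Table~\ref{tab:triangles} shows the resulting triples $p(T)\in H^3$ for the triangles $T$.
In each row, $p(T)$ determines an element of the route at the corresponding step, up to three possibilities.
By Lemma~\ref{lem:routing}, only $O(1)$ triangles have the same triple $p(T)$.

Next, we assign to every triangle $T$ a \emph{rule}, which is a set $\Gamma_T\subseteq H^3$ containing $p(T)$.
\begin{itemize}
\item In deletion mode, $\Gamma_T=\{\xi\in H^3\mid\xi_j=\sigma(\xi_i)\}$, where $i$ and $j$ are the parts joined by the chord, in a suitable order, and $\sigma\in\Sigma$.
\item In editing mode, $\Gamma_T$ is one of $\Gamma_1,\dots,\Gamma_J$, with an element of $\Sigma$ applied in the first coordinate (second row of the table) or the inverse of one applied in the second coordinate (third row).
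So $\Gamma_T$ is an RS system.
\end{itemize}
In both modes, $O(J)$ different rules occur.

Finally, we choose a coloring $\chi$ of the nodes that uses separate colors for the three parts.
Distinct nodes shall get different colors if their distance in $G_0$ is at most $12$, or if they lie in triangles $T,T'$ with $p(T)=p(T')$.
Each node is constrained by $O(1)$ others, so a greedy choice needs $O(1)$ colors.
Let $\chi(T)$ be the triple of colors of $T$.
By construction,
\begin{equation}\label{eq:identify}
p(T)=p(T')\ \text{ and }\ \chi(T)=\chi(T')\quad\Longrightarrow\quad T=T'.
\end{equation}

The \emph{label} $\phi(w)$ of a node $w$ consists of its position $p(w)$, its color $\chi(w)$ and the two sets
\begin{align*}
X(w)&=\{(\chi(T),\Gamma_T)\mid T\text{ is a triangle containing }w\},\\
Y(w)&=\{(\chi(w'),h)\mid D_0\text{ has a directed walk of length }h\ge0\text{ from }w\text{ to }w'\}.
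\end{align*}
We identify nodes with equal labels.
Let $V$ be the set of labels that occur, and let $D$, $Z$ and $G$ be the images of $D_0$, $Z_0$ and $G_0$ under $\phi$.
The graph $G$ is again tripartite.
As $X(w)$ and $Y(w)$ have bounded size,
\begin{equation}\label{eq:size}
|V|\le m\,(2J)^{O(1)}.
\end{equation}

\begin{lemma}\label{lem:folding}
In both modes, the following holds.
\begin{enumerate}
\item Every triangle of $G$ is the image of a triangle of $G_0$.
\item The map $\phi$ is injective on $D_0$. In editing mode, it is injective on $D_0\cup Z_0$.
\item Any two directed walks in $D$ with the same start and the same end have the same length.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an observation.
Let $\lambda_1,\lambda_2,\lambda_3$ be the nodes of a triangle of $G$, with $\lambda_i$ in part $i$, and let $ww'$ be any edge of $G_0$ that is mapped to $\lambda_1\lambda_2$.
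As every edge of $G_0$ lies in a triangle, the label of a node determines the colors of its neighbors.
Some node with label $\lambda_1$ has a neighbor with the color of $\lambda_3$, and hence so does $w$.
The same is true for $w'$.
These two neighbors have distance at most $3$ and the same color, so they coincide.
Thus, $ww'$ lies in a triangle of $G_0$ with the colors of $\lambda_1,\lambda_2,\lambda_3$.
A node lies in at most one triangle with given colors, so the rule of this triangle can be read off from $\lambda_1$, and also from $\lambda_2$.
The same reasoning applies to the other two edges of the triangle of $G$.
In particular, all triangles of $G_0$ obtained in this way have the same colors and the same rule $\Gamma$.

(1) For $i\in\{1,2,3\}$, let $T_i$ be a triangle obtained from the edge opposite to $\lambda_i$.
Let $\xi$ be the triple of positions of $\lambda_1,\lambda_2,\lambda_3$.
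Then $p(T_i)\in\Gamma$ agrees with $\xi$ outside coordinate $i$.
If $\Gamma$ is an RS system, all three $p(T_i)$ are equal.
Otherwise, $\Gamma$ is given by an equation between two coordinates $i$ and $j$.
Let $h$ be the third coordinate.
As $p(T_h)$ satisfies the equation, so does $\xi$, and therefore $p(T_i)=\xi=p(T_j)$.
In both cases, two of the three triangles coincide, by \eqref{eq:identify}.
This triangle contains preimages of two edges of $\lambda_1\lambda_2\lambda_3$ and is therefore mapped onto it.

(2) Let $e$ be in $D_0$ or, in editing mode, in $D_0\cup Z_0$.
Let $T$ be a triangle containing $e$, and let $e'$ be an edge with $\phi(e')=\phi(e)$.
By the observation, applied to $\phi(T)$, the edge $e'$ lies in a triangle $T'$ with the colors and the rule of $T$.
The triples $p(T)$ and $p(T')$ agree in the two coordinates that belong to $e$.
Within the rule, these determine the third coordinate, either because the rule is an RS system or because $e$ is not the chord of $T$.
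By \eqref{eq:identify}, $T=T'$ and hence $e=e'$.

(3) If $\lambda\lambda'\in D$ and $(\kappa,h)\in Y(\lambda')$, then $(\kappa,h+1)\in Y(\lambda)$, as can be seen from any preimage of the arc.
By induction, a walk of length $h$ from $\lambda$ to any $\lambda''$ implies $(\chi(\lambda''),h)\in Y(\lambda)$.
The nodes reachable from a node $w$ in $D_0$ have distance at most $6$ from $w$ and thus have different colors.
Each is reached by only one walk.
So every color occurs in $Y(\lambda)$ with at most one length.
\end{proof}

By Lemma~\ref{lem:folding}(3), $D$ is acyclic, and every arc in its transitive closure $D^+$ has a well-defined \emph{length}.
The arcs of length $1$ are those of $D$.
All arcs of $Z$ have length $2$.
The output of the construction is the digraph $(V,E)$ with
\[
E=D^+\setminus Z.
\]
We call the images of the three arcs of a triangle of $G_0$ a \emph{conflict}.

\begin{lemma}\label{lem:conflicts}
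Let $U\subseteq V_2$.
If the symmetric difference $E\triangle U$ is transitive, then $U$ meets every conflict.
If $U\subseteq D\cup Z$, the converse holds as well.
\end{lemma}

\begin{proof}
A conflict consists of arcs $ij,jk\in D\subseteq E$ and $ik\in Z$, so $ik\notin E$.
This gives the first statement.

For the converse, let $U\subseteq D\cup Z$, and suppose $ij,jk\in E\triangle U$ but $ik\notin E\triangle U$.
As $E\triangle U\subseteq D^+$, the arc $ik$ lies in $D^+$ and has length at least $2$.
The only such arcs missing from $E\triangle U$ are those of $Z\setminus U$.
So $ik\in Z\setminus U$ has length $2$, and $ij,jk\in D\setminus U$.
By Lemma~\ref{lem:folding}(1), these three arcs form a conflict, and $U$ does not meet it.
\end{proof}

\subsection{Maximum transitive subgraphs}

\begin{theorem}\label{thm:general}
Under ETH, the maximum transitive subgraph problem cannot be solved in time $2^{o(n^2/\log n)}$, even for acyclic digraphs.
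The same holds for the preordering problem with values in $\{1,-n^2\}$.
\end{theorem}

\begin{proof}
Apply the construction in deletion mode, with $d=3$.
It takes polynomial time.
By \eqref{eq:size}, $n=O(\sqrt{N\log N})$ and thus $n^2/\log n=O(N)$.
By Lemma~\ref{lem:folding}(2), we can identify $D$ with the vertex set of $K'$.
A set $U\subseteq E$ meets every conflict iff $U\cap D$ is a vertex cover of $K'$.
By Lemma~\ref{lem:conflicts}, the least number of arcs whose deletion makes $E$ transitive is therefore $\vc(K')$.
The claim follows from \eqref{eq:vc} and Theorem~\ref{thm:eth}.
\end{proof}

\begin{remark}
The digraph in this reduction is described by $O(N\log N)$ bits, like $K$ itself.
A reduction to asymptotically fewer nodes would compress instances of vertex cover.
See \citet{kulikov2024} for an obstacle to lower bounds that are exponential in the number of input bits.
\end{remark}

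\subsection{Linear programming}

\begin{theorem}\label{thm:xc}
For every graph $K$ with $N$ vertices and bounded degree, $\STAB(K)$ is a projection of a face of the preorder polytope on $O(\sqrt{N\log N})$ nodes.
Consequently, the preorder polytope on $n$ nodes has extension complexity $2^{\Omega(n^2/\log^2n)}$.
Both statements hold also for the partial order polytope.
\end{theorem}

\begin{proof}
We may assume that $K$ has no isolated vertices, as we can attach a pendant vertex to each and project it out in the end.
Apply the construction in deletion mode.
Consider the face defined by $x_{ij}=0$ for $ij\notin E$ and $x_{ij}=1$ for $ij\in E\setminus D$.
As $E$ is acyclic, this face is the same for both polytopes.
Its vertices are the transitive sets $E\setminus U$ with $U\subseteq D$.
By Lemma~\ref{lem:conflicts}, these are the sets for which $D\setminus U$ is stable in $K'$.
So the face is a copy of $\STAB(K')$.

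On the path of $K'$ that replaces an edge $uv$ of $K$, require the inequality $x_e+x_{e'}\le1$ to be tight for all edges $ee'$ but the last.
As the path has odd length, the inequality of the last edge becomes $x_u+x_v\le1$.
Doing this for all paths defines a face of $\STAB(K')$ that projects onto $\STAB(K)$.

The polytope on fewer than $n$ nodes is a face of that on $n$ nodes.
Hence, the lower bound follows from Theorem~\ref{thm:gjw} with $N=\Theta(n^2/\log n)$.
\end{proof}

\subsection{Transitivity editing}

In deletion mode, many chords are mapped to the same arc, so inserting few arcs would resolve all conflicts.
The RS systems of the editing mode serve to keep the chords apart.

\begin{theorem}\label{thm:editing}
There is a constant $C$ such that, under ETH, transitivity editing cannot be solved in time
\[
2^{O\left(n^2/(\bar\rho(n)\log n)^C\right)},
\]
even for acyclic digraphs.
In particular, it cannot be solved in time $2^{O(n^2/2^{C'\sqrt{\log n}})}$ for some constant $C'$, nor in time $2^{O(n^{2-\eps})}$ for any $\eps>0$.
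\end{theorem}

\begin{proof}
Apply the construction in editing mode, with $d=3$ and $m=k^3$.
It takes time $2^{O(k^2)}N^{O(1)}=2^{o(N)}$.
By Lemma~\ref{lem:conflicts}, the least number of edits is the least size of a set $U\subseteq D\cup Z$ that meets every conflict.
By Lemma~\ref{lem:folding}(2), each arc of $Z$ lies in only one conflict and can be exchanged for an arc of $D$ from that conflict.
So the least number of edits is $\vc(K')$, which determines $\vc(K)$ by \eqref{eq:vc}.

Isolated nodes do not change the least number of edits, so we can assume $n\ge m$.
By \eqref{eq:size} and Lemma~\ref{lem:cover}, there is a constant $C_0$ such that, for large $N$,
\[
n\le m\,(\rho(k)\log k)^{C_0}\le m\,(\bar\rho(n)\log n)^{C_0}.
\]
For $C=2C_0+2$, it follows that
\[
\frac{n^2}{(\bar\rho(n)\log n)^C}\le\frac{m^2}{\log^2m}=O\Bigl(\frac{N}{\log N}\Bigr).
\]
An algorithm with the stated running time would thus contradict Theorem~\ref{thm:eth}.
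The last statement follows from the upper bound in Theorem~\ref{thm:rs}.
\end{proof}

Theorems~\ref{thm:algorithm} and~\ref{thm:editing} translate between algorithms and extremal bounds in both directions.

\begin{corollary}\label{cor:translation}
Let $s\ge1$ be a non-decreasing function.
\begin{enumerate}
\item If $\rho(n)\ge s(n)$ for all large $n$, then transitivity editing can be solved in time $2^{O(n^2/s(n)^{1/10})}$.
\item If transitivity editing can be solved in time $2^{O(n^2/s(n))}$ and ETH holds, then $\rho(n)\ge s(n)^{1/(2C)}/\log n$ for infinitely many $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:algorithm}.
If the conclusion of the second fails, then $\rho(n)$ and $\log n$ are both at most $s(n)^{1/(2C)}$ for all large $n$.
Then $s$ is unbounded, and as it is non-decreasing, the same bound holds for $\bar\rho(n)$ for all large $n$.
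Hence, $(\bar\rho(n)\log n)^C\le s(n)$, contradicting Theorem~\ref{thm:editing}.
\end{proof}

\begin{remark}
Both bounds hold also for the problem of making a tripartite graph triangle-free by deleting the fewest edges.
For the lower bound, take the graph $G$ of the editing mode.
For the upper bound, form the digraph whose arcs are the edges from part~1 to part~2, the edges from part~2 to part~3, and the non-edges from part~1 to part~3.
Its violations of transitivity are the triangles, and editing the arcs that correspond to a set of edges yields the digraph of the graph without these edges.
\end{remark}

\section{Conclusion}

Ordering clusters partially instead of linearly raises the exponent of the running time from $\Theta(n)$ to $n^{2-o(1)}$, under ETH.
The same jump occurs, unconditionally, in the size of linear programs that describe the polytope.
For bounded values, an optimal preorder has a description of $o(n^2)$ bits in terms of dicuts and the input, which yields an algorithm with running time $2^{o(n^2)}$.
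How much can be saved is tied to the Ruzsa--Szemer\'edi problem.
By Corollary~\ref{cor:translation}, saving a superpolylogarithmic factor in the exponent would refute ETH or show that $\rho$ is not polylogarithmically bounded, far beyond the lower bound in Theorem~\ref{thm:rs}.

Some gaps remain.
We do not know whether time $2^{o(n^2)}$ is possible for unbounded values, or whether the extension complexity is $2^{\Omega(n^2)}$.
For transitivity editing, the powers $1/10$ and $C$ do not match, and the lower bound involves $\bar\rho$ because we do not know whether $\rho$ is monotone.

\appendix
\section{Appendix}

\subsection{Construction of the routes}

The construction uses the product of two networks of \citet{benes1965}.
It rests on the following classical fact.
Every permutation $\pi$ of a product $X\times Y$ of finite sets is a composition of three permutations that change only the $X$-coordinate, only the $Y$-coordinate and only the $X$-coordinate, respectively.
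To see this, consider the bipartite multigraph on two copies of $Y$ that has, for each $(x,y)$, an edge from $y$ to the $Y$-coordinate of $\pi(x,y)$.
It is $|X|$-regular.
By K\H{o}nig's theorem, it has a proper edge coloring with color set $X$, which can be found in polynomial time.
Now change $x$ to the color of the edge, then $y$ to its target, and then $x$ to its target.

By induction, every permutation of $\{0,1\}^h$ is a composition of $2h$ permutations that change only coordinate $1,2,\dots,h,h,\dots,2,1$, respectively.

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Let $h\ge1$ be minimal with $2h\,4^h\ge N$, and let $H=\{0,1\}^h\times\mathbb Z_{2h}$.
Then $|H|^2=O(N\log N)$.
We call the second entry of an element of $H$ its \emph{level}.
Let $e_0,\dots,e_{2h-1}$ be the unit vectors of the coordinates $1,\dots,h,h,\dots,1$.
Let $\Sigma$ consist of the identity and
\[
\sigma_0(x,j)=(x,j+1),\qquad\sigma_1(x,j)=(x\oplus e_j,j+1).
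\]
The \emph{terminals} are the pairs $((x,j),(y,j))\in H^2$.
There are $2h\,4^h\ge N$ of them, and exchanging the two coordinates of a terminal gives a terminal.
Let $\tau$ be any injection from $V(K)$ to the terminals.

Partition the edges of $K$ into at most $2d-1$ matchings.
For each matching, the prescribed starts and ends of its routes extend to a permutation of the terminals.
So it suffices to realize any permutation of the terminals by routes that visit each element of $H^2$ only $O(1)$ times.
Applying the classical fact twice, we write the permutation as a composition of five that each change only one of $x$, $y$ and $j$.
We realize these separately and concatenate the routes.

Suppose only $x$ changes.
Fix $(y,j)$ and consider the $2^h$ terminals with this second coordinate.
Keep the second coordinate fixed.
Move their first coordinates simultaneously to level $0$ by $\sigma_0$, permute them as required in $2h$ steps by $\sigma_0$ and $\sigma_1$, and return to level $j$ by $\sigma_0$.
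This takes at most $6h$ steps.
At any time, the first coordinates are distinct and on the same level, so each element of $H^2$ is visited at most four times.
The case that only $y$ changes is symmetric.

Suppose only $j$ changes, to $j'$.
Move the first coordinate to level $j'$ by $\sigma_0$, and then the second.
An element $((x,i),(y,i'))$ is visited only by those routes for $x$ and $y$ that have $j=i'$ or $j'=i$.
There are at most two of them.

Finally, extend each route by seven steps that apply the identity.
Enlarge $H$ by elements fixed by $\Sigma$ until its size is a cube.
This increases $|H|$ by a factor of at most $8$.
\end{proof}

\subsection{Construction of the cover}

Covering by translates is an idea of \citet{chandra1983}.
We use products in addition, so that an optimal RS system has to be found only for a small size.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
By inspecting all $2^{3k^2}$ tripartite graphs, find an RS system $\Gamma$ of size $r(k)$ on the set $\mathbb Z_k$.
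Say that a system \emph{covers} $(\alpha,\beta)$ if it contains a triple with these first two coordinates.
The system $\Gamma$ covers $r(k)$ pairs.
Its translates $\Gamma+(s,s',0)$ are RS systems, and a uniformly random translate covers any given pair with probability $1/\rho(k)$.
Choosing translates greedily, we cover all $k^2$ pairs by $O(\rho(k)\log k)$ of them.

Identify $H$ with $\mathbb Z_k^3$.
For any three chosen translates $\Gamma^1,\Gamma^2,\Gamma^3$, let their product be the set of all $(\alpha,\beta,\gamma)\in H^3$ such that $(\alpha_i,\beta_i,\gamma_i)\in\Gamma^i$ for $i=1,2,3$.
This is an RS system because the defining condition can be checked for each $i$ separately.
There are $O((\rho(k)\log k)^3)$ products, and they cover all pairs in $H^2$.
For each pair $(\alpha,\beta)$, let $\gamma(\alpha,\beta)$ be the third coordinate of a triple that covers it.
\end{proof}

\end{document}
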